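# Finite-horizon continuous-time Markov decision processes with delayed observation: near-optimal Markov controls and the cost of a small delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon continuous-time Markov decision processes with countable state space and compact action space, in which the state is seen only after a delay $r$. The transition rates are continuous and the running cost is lower semicontinuous in the action. Rates and costs may be unbounded, subject to growth and drift conditions. Liao and Shao showed, for bounded data, that a Markov control is optimal among delay-dependent controls that also see the current state. We prove that for every $r>0$ a control using only the time $t$ and the state at time $t-r$ is optimal up to $O(r^2)$ among all controls using the whole history up to $t-r$. The exponent $2$ is best possible, already in a finite model. If the running cost is continuous in the action, the value function equals $V+rW+o(r)$, where $V$ solves the usual Hamilton–Jacobi–Bellman (HJB) equation and $W$ is the unique solution, in a weighted class, of a second equation of HJB type. For randomized actions with affine rates and convex running cost, we also show that an optimal control exists for every finite set of delays.

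## 1. Introduction

Continuous-time Markov decision processes (CTMDPs) are a standard model for controlled queues and populations; see [11]. In such systems it takes time to measure the state and to transmit a decision. The action applied at time $t$ must then be based on what had happened by time $t-r$, and the process may have jumped since. This paper determines how much such a delay costs and how much of the past the controller needs to remember.

Whether memory lowers the optimal cost is a basic question of the theory. When the current state is observed, the answer is negative in great generality, by Derman and Strauch [8] in discrete time and by Feinberg, Mandava and Shiryaev [10] in continuous time. For the finite-horizon criterion, the optimality equation and optimal Markov controls go back to Miller [18] for finite models. Guo, Huang and Huang [12] obtained them for unbounded rates.

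The closest work to ours is that of Liao and Shao [15], who consider controls of the form
$$\mu_t=h\big(t,\Lambda_t,\Lambda_{t-r_0},\dots,\Lambda_{t-mr_0}\big).$$
They assume bounded rates, bounded jump sizes, a Lyapunov condition, and bounded costs that are Lipschitz in time. They prove that the value function is the unique viscosity solution of the HJB equation, and deduce that a Markov control is optimal [15, Corollary 4.6 and Theorem 4.7]. Purely delayed controls belong to their class, but so do controls that use $\Lambda_t$. For this reason their value function does not depend on the delay. None of the results above covers the problem in which $\Lambda_t$ is unavailable.

In discrete time, that problem is solved by adding the pending actions to the state [4, 1, 14]. In continuous time, delayed information leads to a master equation for diffusions [19], and execution delay leads to a system of equations indexed by the pending orders in impulse control [6]. Small-delay expansions are available for some linear-quadratic systems [3]. Derman, Dalal and Mannor [9] state that time-dependent Markov policies are exactly sufficient in a discrete-time model with execution delay. We do not use this statement, and Example A.1 shows that its analogue in our model is false. We know of no earlier result giving the order of the gain from memory, or the first-order cost of delay, for CTMDPs.

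Let $V^r$ be the optimal cost over all controls that use the history up to time $t-r$, and let $V=V^0$. We work under the continuity, drift and growth conditions (H1)–(H3) of Section 2, which involve a weight $w$. They hold with $w\equiv1$ under the hypotheses of [15, Theorem 4.7]. Our contributions are as follows.

(i) For every $r>0$ there is one rule $h_r$ such that the control $\mu_t=h_r(t,\Lambda_{(t-r)\vee s})$ satisfies
$$0\le J(s,i,h_r)-V^r(s,i)\le Cr^2w^5(i)$$
for all initial conditions $(s,i)$ (Theorem 4.2). The optimality of Markov controls in [15] is the case $r=0$ of this inequality. The exponent $2$ cannot be improved, even if the competitors use only the two observations $\Lambda_{t-r}$ and $\Lambda_{t-2r}$ (Example A.1).

(ii) If the running cost is also continuous in the action, then $V^r=V+rW+o(r)$. Here $W$ is the unique solution of order $w^3$ of an equation whose Hamiltonian is given by a nonlocal minimization problem on the time scale of the delay (Theorem 5.1). We need neither uniqueness of optimal actions nor regularity of the cost in time. The rule $h_r$ must in general depend on $r$: in Example A.2, every rule chosen independently of $r$ misses the optimum by an amount of order at least $r$.

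(iii) For randomized actions with affine rates and convex running cost, an optimal control exists for every finite set of delays, whether or not it contains $0$ (Theorem 3.2).

Several tools are borrowed. Describing a control by the plan it follows until the next jump is due to Yushkevich [20]. Measuring suboptimality by a discrepancy function goes back to Mandl [16]. Defining an effective energy by a sub- or superadditive limit is standard in homogenization [7]. The main new step is a comparison, accurate to order $r^2$, between the delayed problem and a fully observed problem in which each jump carries a charge depending on the plan it interrupts.

Section 2 describes the model and the assumptions. Section 3 recalls the undelayed problem and proves the existence theorem. Section 4 proves the main theorem, and Section 5 derives the equation for $W$. The two examples are in the Appendix.

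## 2. Formulation and assumptions

Fix $T>0$, a countable state space $S$ and a compact metric action space $(A,\rho)$. Randomized actions, as in [15], correspond to $A=\mathcal P(U)$, the probability measures on a compact metric space $U$ with the weak topology. For each $a\in A$, let $(q_{ij}(a))$ be a conservative rate matrix, and write
$$q_i(a)=-q_{ii}(a)=\sum_{j\ne i}q_{ij}(a)<\infty,\qquad Q_av(i)=\sum_{j\ne i}q_{ij}(a)\big(v(j)-v(i)\big).$$
The costs are a Borel function $f:[0,T]\times S\times A\to\mathbb R$ and a function $g:S\to\mathbb R$.

Given $(s,i)\in[0,T]\times S$, a *path* is a right-continuous map $\lambda:[s,T]\to S$ with $\lambda(s)=i$ and finitely many jumps. Paths carry the Borel structure given by their jump times and successive states.

**Definition 2.1.** A *control* is a Borel map $\pi(t,\lambda)\in A$ that depends on $\lambda$ only through its restriction to $[s,t)$. The set of all controls is $\Pi^0_{s,i}$.

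(i) For $r>0$, the class $\Pi^r_{s,i}$ consists of the controls that depend only on the restriction of $\lambda$ to $[s,(t-r)\vee s]$.

(ii) For a nonempty finite set $D\subset[0,\infty)$, the class $\Pi^D_{s,i}$ consists of the controls
$$\pi(t,\lambda)=h\big(t,(\lambda((t-d)\vee s))_{d\in D}\big),\qquad h:[0,T]\times S^D\to A\ \text{Borel}.$$
The entry for $d=0$ is read as $\lambda(t-)$, with $\lambda(s-)=i$. Controls in $\Pi^{\{0\}}_{s,i}$ are called *Markov*, and those in $\Pi^{\{r\}}_{s,i}$ with $r>0$ are called *delayed Markov*.

A *plan* is a Borel map $\gamma:[0,T]\to A$. We put
$$p_i(t,u,\gamma)=\exp\Big(-\int_t^uq_i(\gamma_v)\,dv\Big).$$
A control $\pi$ determines jump times $\tau_n$ and states $\xi_n$ as follows. Let $(\tau_0,\xi_0)=(s,i)$ and $\mathcal G_n=\sigma(\tau_k,\xi_k:k\le n)$. On $\{\tau_n\le T\}$, let $\lambda^n$ be the path that makes these $n$ jumps and no others. Set $\gamma^n_t=\pi(t,\lambda^n)$, extended by a fixed action for $t<s$. Then
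$$\mathbb P(\tau_{n+1}\in du,\ \xi_{n+1}=j\mid\mathcal G_n)=p_{\xi_n}(\tau_n,u,\gamma^n)\,q_{\xi_nj}(\gamma^n_u)\,du\tag{2.1}$$
for $\tau_n<u\le T$ and $j\ne\xi_n$. With the remaining probability, $\tau_{n+1}$ and all later jump times are infinite.

The state is $\Lambda_t=\xi_n$ on $[\tau_n,\tau_{n+1})$, and the action is $\mu_t=\gamma^n_t$ on $(\tau_n,\tau_{n+1}]$. Sums over $n$ will always be restricted to $\tau_n\le T$. Under our assumptions there are finitely many jumps (Lemma 2.3). If $\pi\in\Pi^r_{s,i}$ with $r>0$, a plan stays in force for time $r$ after the next jump:
$$\mu_t=\gamma^n_t\qquad\text{for } t\in(s,T],\ t<\tau_{n+1}+r.\tag{2.2}$$

The cost and the value functions are
$$J(s,i,\pi)=\mathbb E\Big[\int_s^Tf(t,\Lambda_t,\mu_t)\,dt+g(\Lambda_T)\Big],$$
$$V^r(s,i)=\inf_{\pi\in\Pi^r_{s,i}}J(s,i,\pi),\qquad V^D(s,i)=\inf_{\pi\in\Pi^D_{s,i}}J(s,i,\pi).$$
By inclusion of the classes,
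$$V^r\le V^D\le V^{\{r\}}\qquad\text{if }\min D=r.\tag{2.3}$$

**Example 2.2.** The class of [15] corresponds to $D=\{0,r_0,\dots,mr_0\}$. Removing the current state gives $D=\{r_0,\dots,mr_0\}$. A controller in $\Pi^r_{s,i}$ also knows all its own past actions, since these are functions of the observed history.

**Assumptions.**

- **(H1)** The map $a\mapsto q_{ij}(a)$ is continuous for all $i,j\in S$, including $j=i$. The map $a\mapsto f(t,i,a)$ is lower semicontinuous for all $(t,i)$.
- **(H2)** There are $w:S\to[1,\infty)$ and $M\ge1$ such that $q_i(a)\le Mw(i)$ and $Q_aw^5(i)\le Mw^5(i)$ for all $i,a$.
- **(H3)** $|f(t,i,a)|\le Mw(i)$ and $|g(i)|\le Mw(i)$ for all $t,i,a$.

For bounded rates and costs, (H2) and (H3) hold with $w\equiv1$, without any restriction on jump sizes. They also hold for birth–death processes with linearly growing rates and polynomially growing costs, with $w$ a power of $1+i$.

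Throughout, $C$ denotes a constant depending only on $M$ and $T$, which may change from line to line. Borel selections are made by the following result [5, Corollary 1]. *If $\Gamma\subset[0,T]\times A$ is Borel with nonempty compact sections $\Gamma_t$, and a real Borel function on $\Gamma$ is lower semicontinuous on each section, then it has a Borel minimizer $t\mapsto a(t)\in\Gamma_t$.*

The next estimates are standard; compare [12, Section 3].

**Lemma 2.3.** Assume (H1) and (H2), and let $1\le k\le5$.

(a) We have $Q_aw^k\le Mw^k$ and $\sum_{j\ne i}q_{ij}(a)w^k(j)\le2Mw^{k+1}(i)$. For each $i$, the series $\sum_{j\ne i}q_{ij}(a)w^4(j)$ converges uniformly in $a$.

(b) Under every control there are almost surely finitely many jumps, and
$$\mathbb E\,w^k(\Lambda_t)\le e^{MT}w^k(i),\qquad\mathbb E\sum_{n\ge0}w^4(\xi_n)\le Cw^5(i).$$

(c) Suppose that $v(\cdot,j)$ is absolutely continuous for every $j$, and that $v/w^3$ and $\partial_tv/w^4$ are bounded. Then under every control,
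$$\mathbb E\,v(T,\Lambda_T)-v(s,i)=\mathbb E\int_s^T(\partial_tv+Q_{\mu_t}v)(t,\Lambda_t)\,dt.$$

*Proof.* (a) Concavity of $x\mapsto x^{k/5}$ gives $Q_aw^k\le\frac k5w^{k-5}Q_aw^5\le Mw^k$. Adding $q_i(a)w^k(i)$ gives the second bound. For a finite set $F\ni i$, Hölder's inequality yields
$$\sum_{j\notin F}q_{ij}(a)w^4(j)\le\big(2Mw^6(i)\big)^{4/5}\Big(\sum_{j\notin F}q_{ij}(a)\Big)^{1/5}.$$
The last sum equals $-\sum_{j\in F}q_{ij}(a)$, so it is continuous in $a$. It decreases to $0$ as $F\uparrow S$, and does so uniformly by Dini's theorem.

(b) Let $v$ be absolutely continuous in time with $v/w^5$ bounded, and put $t_n=\tau_n\wedge t$. Integration by parts in (2.1) gives
$$\mathbb E\big[v(t_{n+1},\Lambda_{t_{n+1}})\mid\mathcal G_n\big]-v(t_n,\Lambda_{t_n})=\mathbb E\Big[\int_{t_n}^{t_{n+1}}(\partial_uv+Q_{\mu_u}v)(u,\Lambda_u)\,du\,\Big|\,\mathcal G_n\Big].\tag{2.4}$$
Take $v(u,j)=e^{-Mu}w^k(j)$ and iterate. With $\tau_\infty=\lim\tau_n$, we obtain $\mathbb E[w^k(\Lambda_t);\,t<\tau_\infty]\le e^{MT}w^k(i)$. By (2.1) and (a),
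$$\mathbb E\sum_{n\ge1}w^4(\xi_n)\le2M\,\mathbb E\int_s^{T\wedge\tau_\infty}w^5(\Lambda_t)\,dt\le Cw^5(i).$$
Since $w\ge1$, the number of jumps is finite.

(c) Take $t=T$ in (2.4), take expectations and sum over $n$. Parts (a) and (b) justify dominated convergence. ∎

## 3. Existence of optimal delay-dependent controls

We first recall the case in which the current state is observed. The following proposition is essentially known; see [12, Theorem 4.1] and [15]. We include a proof under our assumptions.

**Proposition 3.1.** Assume (H1)–(H3). The function $V=V^0$ is Lipschitz in time for each state, satisfies $|V|\le Cw$, and solves
$$-\partial_tV(t,i)=\min_{a\in A}\{f(t,i,a)+Q_aV(t,i)\}\quad\text{for a.e. }t,\qquad V(T,i)=g(i).\tag{3.1}$$
The discrepancy function
$$\Delta(t,i,a)=f(t,i,a)+Q_aV(t,i)-\min_{b\in A}\{f(t,i,b)+Q_bV(t,i)\}$$
satisfies $0\le\Delta(t,i,a)\le Cw^2(i)$, and for every control
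$$J(s,i,\pi)=V(s,i)+\mathbb E\int_s^T\Delta(t,\Lambda_t,\mu_t)\,dt.\tag{3.2}$$
There is a Borel map $a^*$ with $\Delta(t,i,a^*(t,i))=0$. It defines an optimal Markov control, so $V^D=V$ whenever $0\in D$.

*Proof.* Put $m_i=Mw(i)$ and $\bar v(t,i)=\big((M+1)e^{M(T-t)}-1\big)w(i)$. For Borel $v$ with $|v|\le\bar v$, define
$$\mathcal T_0v(t,i)=e^{-m_i(T-t)}g(i)+\int_t^Te^{-m_i(u-t)}\min_a\{f(u,i,a)+Q_av(u,i)+m_iv(u,i)\}\,du.$$
The expression in braces is lower semicontinuous in $a$ by Lemma 2.3(a), so the minimum is attained and is Borel in $u$. The operator is monotone because $m_i\ge q_i(a)$.

We have $-\partial_t\bar v=Mw+M\bar v$ and $\bar v(T,\cdot)=Mw$. Hence $\mathcal T_0\bar v\le\bar v$ and $\mathcal T_0(-\bar v)\ge-\bar v$. The iterates $\mathcal T_0^n\bar v$ therefore decrease to a function $v$ with $|v|\le\bar v$. Infima commute with decreasing limits, so $v=\mathcal T_0v$.

Differentiation shows that $v$ solves (3.1), and Lemma 2.3(a) gives $|\partial_tv|\le Cw^2$. Define $\Delta$ with $v$ in place of $V$. Then $0\le\Delta\le Cw^2$, and Lemma 2.3(c) gives (3.2) with $v$ in place of $V$. The selection theorem provides $a^*$. It follows that $v=V^0$ and that $a^*$ is optimal. ∎

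This argument does not apply when $0\notin D$. We use instead compactness of relaxed controls, in the spirit of [13, 15], under the following condition.

- **(H4)** $A=\mathcal P(U)$, $q_{ij}(\mu)=\int_Uq_{ij}(\delta_u)\,\mu(du)$, and $f(t,i,\cdot)$ is convex.

The proof exploits the product form of the likelihood of a path, much as in the theory of games with incomplete information [17].

**Theorem 3.2.** Assume (H1), (H2) and (H4). Assume also that either (H3) holds or $f,g\ge0$. Then for every nonempty finite $D\subset[0,\infty)$ and every $(s,i)$, some control in $\Pi^D_{s,i}$ attains $V^D(s,i)$.

*Proof.* Under (H3), identity (3.2) allows us to replace $(f,g)$ by $(\Delta,0)$, and $\Delta$ is convex and lower semicontinuous in the action. So in both cases we may assume $f,g\ge0$. Let $h_k$ be the rules of a minimizing sequence.

**Step 1.** We use the compactness theorem for Young measures [2]. It states that every sequence of Borel maps $a_k:[s,T]\to A$ has a subsequence, and a Borel family $(\nu_t)$ of probability measures on $A$, such that
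$$\liminf_k\int_s^T\varphi(t,a_k(t))\,dt\ge\int_s^T\!\!\int_A\varphi(t,a)\,\nu_t(da)\,dt$$
for every Borel $\varphi$ that is bounded below and lower semicontinuous in $a$.

Since $S^D$ is countable, one subsequence works for all the maps $h_k(\cdot,x)$, with limits $\nu_{t,x}$. Let $h(t,x)\in\mathcal P(U)$ be the barycenter of $\nu_{t,x}$. Apply the theorem to $\pm\mathbf 1_Bq_{jj'}$ and to $\mathbf 1_Bf$, and use (H4) and Jensen's inequality. For every Borel $B\subset[s,T]$ and all $x,j,j'$, this gives
$$\begin{aligned}\lim_k\int_Bq_{jj'}(h_k(t,x))\,dt&=\int_Bq_{jj'}(h(t,x))\,dt,\\ \liminf_k\int_Bf(t,j,h_k(t,x))\,dt&\ge\int_Bf(t,j,h(t,x))\,dt.\end{aligned}\tag{3.3}$$

**Step 2.** Fix $n\ge0$ and states $i_0=i,i_1,\dots,i_n$, with consecutive states distinct. Let $\Sigma_n=\{s<t_1<\dots<t_n<T\}$, where $\Sigma_0$ is a point of mass one. For $\mathbf t\in\Sigma_n$, let $\lambda_{\mathbf t}$ be the corresponding path and $x_{\mathbf t}(u)\in S^D$ its vector of observations at time $u$. Define
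$$P_k(\mathbf t)=\prod_{l=1}^nq_{i_{l-1}i_l}\big(h_k(t_l,x_{\mathbf t}(t_l))\big),\qquad E_k(\mathbf t)=\exp\Big(-\int_s^Tq_{\lambda_{\mathbf t}(u)}\big(h_k(u,x_{\mathbf t}(u))\big)\,du\Big),$$
$$F_k(\mathbf t)=\int_s^Tf\big(u,\lambda_{\mathbf t}(u),h_k(u,x_{\mathbf t}(u))\big)\,du+g(i_n).$$
Define $P,E,F$ in the same way from $h$. By (2.1) and Lemma 2.3(b),
$$J(s,i,h_k)=\sum_n\sum_{i_1,\dots,i_n}\int_{\Sigma_n}P_kE_kF_k\,d\mathbf t,\tag{3.4}$$
and likewise for $h$. The functions $\lambda_{\mathbf t}$ and $x_{\mathbf t}$ take finitely many values. Hence (3.3) gives $E_k\to E$ and $\liminf F_k\ge F$ pointwise.

Moreover, $P_k\to P$ weak-$*$ in $L^\infty(\Sigma_n)$. To see this, split $\Sigma_n$ into finitely many Borel sets on which $(x_{\mathbf t}(t_l))_{l\le n}$ equals a constant $(x_l)_{l\le n}$. The functions $\prod_lq_{i_{l-1}i_l}(h_k(t_l,x_l))$ are uniformly bounded on $[s,T]^n$. By (3.3), their integrals over rectangles converge to those of the corresponding product for $h$. Indicators of rectangles span a dense subspace of $L^1$, and the claim follows.

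**Step 3.** For $N<\infty$, the functions $E_k\min(F_k,F,N)$ converge boundedly, hence in $L^1(\Sigma_n)$, to $E\min(F,N)$. Thus
$$\liminf_k\int_{\Sigma_n}P_kE_kF_k\,d\mathbf t\ge\int_{\Sigma_n}PE\min(F,N)\,d\mathbf t.$$
Let $N\to\infty$ and apply Fatou's lemma to the sum in (3.4). We obtain $J(s,i,h)\le\liminf_kJ(s,i,h_k)=V^D(s,i)$. ∎

## 4. Dynamic programming and delayed Markov controls

In this section we assume (H1)–(H3) and fix $r>0$. No convexity is needed.

Suppose the process jumps to $j$ at time $u$ while the plan $\gamma$ is in force. By (2.2), the plan is followed until time $u+r$. If there is no further jump in that interval, the discrepancy accumulated there is
$$R_j(u,\gamma)=\int_u^{(u+r)\wedge T}\Delta(v,j,\gamma_v)\,dv.$$
This suggests a fully observed problem in which $R_j$ is charged at the jump and a new plan starts at once. For Borel $y\ge0$ with $y/w^3$ bounded, put
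$$\ell_i(u,\gamma;y)=\Delta(u,i,\gamma_u)+\sum_{j\ne i}q_{ij}(\gamma_u)\big(R_j(u,\gamma)+y(u,j)\big),$$
$$G_i(t,\gamma;y)=\int_t^Tp_i(t,u,\gamma)\,\ell_i(u,\gamma;y)\,du.$$
The quantity $G_i(t,\gamma;y)$ depends on $\gamma$ only through its restriction to $[t,T]$. For $t\le t'$,
$$G_i(t,\gamma;y)=\int_t^{t'}p_i(t,u,\gamma)\,\ell_i(u,\gamma;y)\,du+p_i(t,t',\gamma)\,G_i(t',\gamma;y).\tag{4.1}$$
By Lemma 2.3(a), there is $C_1=C_1(M,T)$ such that
$$\sum_{j\ne i}q_{ij}(a)\sup_{v,b}\Delta(v,j,b)\le C_1w^3(i).\tag{4.2}$$

The charge $R_j$ looks ahead along the plan, so the tail of an optimal plan need not be optimal. Part (b) below shows that it is optimal up to order $r^2$.

**Proposition 4.1.** (a) There is a function $z=z_r$ such that
$$z(t,i)=\inf_\gamma G_i(t,\gamma;z),\tag{4.3}$$
$$0\le z(t,i)\le Crw^3(i),\qquad|z(t,i)-z(t',i)|\le Crw^4(i)\,|t-t'|.\tag{4.4}$$

(b) For each $i$ there is a plan $\hat\gamma^i$ such that
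$$G_i(t,\hat\gamma^i;z)\le z(t,i)+Cr^2w^4(i)\qquad\text{for all }t\in[0,T].\tag{4.5}$$

*Proof.* (a) Write $\mathcal Ty(t,i)=\inf_\gamma G_i(t,\gamma;y)$, and set
$$\bar z(t,i)=C_1r\,\frac{e^{M(T-t)}-1}{M}\,w^3(i),\qquad\gamma^*=a^*(\cdot,i).$$
By (4.2) and Lemma 2.3(a),
$$\ell_i(u,\gamma^*;\bar z)\le C_1rw^3(i)+\big(M+q_i(\gamma^*_u)\big)\bar z(u,i)=-\partial_u\bar z(u,i)+q_i(\gamma^*_u)\bar z(u,i).$$
Multiplying by $p_i(t,u,\gamma^*)$ and integrating gives
$$G_i(t,\gamma^*;\bar z)\le\bar z(t,i).\tag{4.6}$$
Thus $0\le y\le\bar z$ implies $0\le\mathcal Ty\le\bar z$.

Take such a Borel $y$ and let $t\le t'$. Dropping the integral in (4.1) gives a lower bound for $\mathcal Ty(t,i)$. Using $\gamma^*$ on $[t,t')$, followed by an arbitrary plan, gives an upper bound. Together,
$$e^{-Mw(i)(t'-t)}\,\mathcal Ty(t',i)\le\mathcal Ty(t,i)\le\mathcal Ty(t',i)+Crw^4(i)(t'-t).$$
So $\mathcal Ty$ satisfies (4.4), and in particular it is Borel.

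The iterates $z^{(n)}=\mathcal T^n\bar z$ decrease to a function $z$ satisfying (4.4). For each plan, $G_i(t,\gamma;z^{(n)})\downarrow G_i(t,\gamma;z)$ by dominated convergence. Exchanging the infima over $n$ and $\gamma$ gives (4.3).

(b) From now on we omit $z$ from the notation $G_i$ and $\ell_i$. If $rw(i)\ge1$, take $\hat\gamma^i=\gamma^*$. By (4.6), $G_i(t,\gamma^*)\le Crw^3(i)\le Cr^2w^4(i)$.

If $rw(i)<1$, choose $\hat\gamma=\hat\gamma^i$ with
$$G_i(0,\hat\gamma)\le z(0,i)+r^2e^{-Mw(i)T}.$$
Fix $t$ and a plan $\beta$. Let $\gamma'$ equal $\hat\gamma$ on $[0,t)$ and $\beta$ on $[t,T]$, and put $p=p_i(0,t,\hat\gamma)\ge e^{-Mw(i)T}$.

For $u\le t-r$ we have $\ell_i(u,\gamma')=\ell_i(u,\hat\gamma)$. For $(t-r)\vee0<u<t$, these two quantities differ by at most $C_1rw^3(i)$, and $p_i(0,u,\hat\gamma)\le e^Mp$. Hence (4.1) gives
$$-r^2p\le G_i(0,\gamma')-G_i(0,\hat\gamma)\le p\big[C_1e^Mr^2w^3(i)+G_i(t,\beta)-G_i(t,\hat\gamma)\big].$$
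Divide by $p$ and take the infimum over $\beta$. ∎

We can now state the main theorem.

**Theorem 4.2.** Assume (H1)–(H3). For $r>0$, put $h_r(t,j)=\hat\gamma^j_t$, and let $J(s,i,h_r)$ be the cost of the delayed Markov control $\mu_t=h_r(t,\Lambda_{(t-r)\vee s})$. There is $C=C(M,T)$ such that for all $r>0$ and all $(s,i)$,
$$V(s,i)+z_r(s,i)-Cr^2w^5(i)\le V^r(s,i)\le J(s,i,h_r)\le V(s,i)+z_r(s,i)+Cr^2w^5(i).\tag{4.7}$$
In particular, $h_r$ is optimal up to $2Cr^2w^5(i)$ in $\Pi^r_{s,i}$, and in $\Pi^D_{s,i}$ for every finite $D$ with $\min D=r$.

*Proof.* Let $s<T$ and $\pi\in\Pi^r_{s,i}$. Put $L_t=(\partial_tz+Q_{\mu_t}z)(t,\Lambda_t)$, with $\partial_tz=0$ where the derivative does not exist. By (4.4) and Lemma 2.3(a), $|L_t|\le Crw^4(\Lambda_t)$. Since $z(T,\cdot)=0$, identity (3.2) and Lemma 2.3(c) give
$$J(s,i,\pi)-V(s,i)-z(s,i)=\mathbb E\,I,\qquad I=\int_s^T\big(\Delta(t,\Lambda_t,\mu_t)+L_t\big)\,dt.\tag{4.8}$$

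**Step 1.** The $n$-th state becomes known at time $\sigma_n$, where $\sigma_0=s$ and $\sigma_n=\tau_n+r$ for $n\ge1$. Let $B_n=\{\sigma_n<\tau_{n+1}\wedge T\}$ and
$$X_n=\mathbf 1_{B_n}\Big[\int_{\sigma_n}^{\tau_{n+1}\wedge T}\big(\Delta(t,\xi_n,\gamma^n_t)+L_t\big)\,dt+\mathbf 1_{\{\tau_{n+1}\le T\}}R_{\xi_{n+1}}(\tau_{n+1},\gamma^n)\Big].$$
The sum $\sum_n|X_n|$ is at most $C(1+r)\sum_nw^4(\xi_n)$, so it is integrable.

The variables $\sigma_n$, $\xi_n$ and the plan $\gamma^n$ are determined by $\mathcal G_n$. Given $\mathcal G_n$ and $B_n$, the next jump has the law (2.1) with $\sigma_n$ in place of $\tau_n$. The conditional expectation of the bracket is therefore
$$\int_{\sigma_n}^Tp_{\xi_n}(\sigma_n,u,\gamma^n)\big[\ell_{\xi_n}(u,\gamma^n)+\partial_uz(u,\xi_n)-q_{\xi_n}(\gamma^n_u)z(u,\xi_n)\big]\,du.$$
The last two terms integrate to $-z(\sigma_n,\xi_n)$. Hence
$$\mathbb E\,X_n=\mathbb E\big[\mathbf 1_{B_n}\big(G_{\xi_n}(\sigma_n,\gamma^n)-z(\sigma_n,\xi_n)\big)\big].\tag{4.9}$$

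**Step 2.** For $n\ge1$, (2.2) gives $\mu_t=\gamma^{n-1}_t$ when $\tau_n\le t<\sigma_n$. Splitting the integral $I$ at the times $\tau_n$ and $\sigma_n$, we find
$$I-\sum_{n\ge0}X_n=\sum_{n\ge1}\Big[\int_{\tau_n}^{\sigma_n\wedge\tau_{n+1}\wedge T}\big(\Delta(t,\xi_n,\gamma^{n-1}_t)+L_t\big)\,dt-\mathbf 1_{B_{n-1}}R_{\xi_n}(\tau_n,\gamma^{n-1})\Big].$$
In the $n$-th term, the integral of $L_t$ is at most $Cr^2w^4(\xi_n)$ in absolute value. If $\tau_n-\tau_{n-1}>r$ and $\tau_{n+1}-\tau_n>r$, then $B_{n-1}$ occurs and the integral of $\Delta$ equals $R_{\xi_n}(\tau_n,\gamma^{n-1})$, so the two cancel. In every case both lie in $[0,Crw^2(\xi_n)]$. Consequently,
$$\Big|I-\sum_{n\ge0}X_n\Big|\le C\sum_{n\ge1}\Big[r^2w^4(\xi_n)+rw^2(\xi_n)\big(\mathbf 1_{\{\tau_n-\tau_{n-1}\le r\}}+\mathbf 1_{\{\tau_{n+1}-\tau_n\le r\}}\big)\Big].$$
On $\{\tau_n\le T\}$, (2.1) and Lemma 2.3(a) give
$$\mathbb P(\tau_{n+1}-\tau_n\le r\mid\mathcal G_n)\le Mrw(\xi_n),\qquad\mathbb E\big[w^2(\xi_{n+1})\mathbf 1_{\{\tau_{n+1}-\tau_n\le r\}}\mid\mathcal G_n\big]\le2Mrw^3(\xi_n).$$
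By Lemma 2.3(b),
$$\mathbb E\Big|I-\sum_{n\ge0}X_n\Big|\le Cr^2\,\mathbb E\sum_{n\ge0}w^4(\xi_n)\le Cr^2w^5(i).\tag{4.10}$$

**Step 3.** By (4.3) and (4.9), $\mathbb EX_n\ge0$ for every $\pi\in\Pi^r_{s,i}$. With (4.8) and (4.10), this proves the first inequality in (4.7). The second holds because $h_r$ defines a control in $\Pi^r_{s,i}$.

For that control, $\gamma^n_t=\hat\gamma^{\xi_n}_t$ for all $t\ge\sigma_n$. Hence (4.5) and (4.9) give
$$\sum_{n\ge0}\mathbb EX_n\le Cr^2\,\mathbb E\sum_{n\ge0}w^4(\xi_n)\le Cr^2w^5(i).$$
With (4.8) and (4.10), this proves the third inequality. The last assertion follows from (2.3). ∎

## 5. The HJB equation for the cost of delay

By Theorem 4.2, the first-order cost of the delay is the limit of $z_r/r$, if this limit exists. To identify it, we assume in this section (H1)–(H3) and

- **(H5)** $a\mapsto f(t,i,a)$ is continuous for all $(t,i)$.

Define
$$A^*(t,i)=\{a\in A:\Delta(t,i,a)=0\},\qquad K_{t,i}(a,b)=\sum_{j\ne i}q_{ij}(a)\,\Delta(t,j,b).$$
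The set $A^*(t,i)$ is nonempty and compact. By Lemma 2.3(a) and (4.2), $K_{t,i}$ is continuous on $A\times A$ and $0\le K_{t,i}\le C_1w^3(i)$.

For $y:S\to\mathbb R$ with $y/w^3$ bounded and for $L>0$, put
$$e_L(t,i,y)=\inf_\beta\int_0^L\Big[Q_{\beta_u}y(i)+\int_u^{(u+1)\wedge L}K_{t,i}(\beta_u,\beta_v)\,dv\Big]du,$$
where $\beta$ ranges over the Borel maps from $[0,L]$ to $A^*(t,i)$. Since $K_{t,i}\ge0$, we have $e_{L+L'}\ge e_L+e_{L'}$. Also $|e_L|/L$ is bounded in $L$. By Fekete's lemma, the limit
$$H(t,i,y)=\lim_{L\to\infty}\frac{e_L(t,i,y)}L$$
exists. Directly from the definition,
$$|H(t,i,y)|\le C\Big(1+\sup_j\frac{|y(j)|}{w^3(j)}\Big)w^4(i),\qquad H(t,i,y)-H(t,i,y')\le\max_{a\in A}Q_a(y-y')(i).\tag{5.1}$$

Consider the equation
$$-\partial_tW(t,i)=H\big(t,i,W(t,\cdot)\big),\qquad W(T,i)=0.\tag{5.2}$$
A *solution* is a function $W$, absolutely continuous in time and with $W/w^3$ bounded, that satisfies the terminal condition and satisfies the equation for every $i$ and almost every $t$.

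**Theorem 5.1.** Assume (H1)–(H3) and (H5). Then (5.2) has a unique solution $W$, and for every $i\in S$,
$$\lim_{r\downarrow0}\ \sup_{s\in[0,T]}\Big|\frac{V^r(s,i)-V(s,i)}r-W(s,i)\Big|=0.$$
The same holds with $V^r$ replaced by $V^{D_r}$, for any finite sets $D_r$ with $\min D_r=r$.

*Proof.* **Step 1: uniqueness.** Let $Y$ be the difference of two solutions. By (5.1), $\partial_tY/w^4$ is bounded and $\partial_tY+\max_aQ_aY\ge0$ almost everywhere. Use a Borel maximizer as a Markov control. Lemma 2.3(c) then gives $-Y(s,i)\ge0$. By symmetry, $Y=0$.

Put $W_r=z_r/r$. By (4.4), the Arzelà–Ascoli theorem and a diagonal argument, every sequence $r\downarrow0$ has a subsequence along which $W_r(\cdot,j)$ converges uniformly for each $j$. The limit $W$ is Lipschitz in time, vanishes at $T$, and satisfies $0\le W\le Cw^3$. In view of uniqueness, (4.7) and (2.3), it remains to show that every such limit satisfies the equation in (5.2). Below, $r$ runs through the subsequence and $i$ is fixed.

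**Step 2: dynamic programming on a short interval.** Let $t<t+\delta\le T$ with $Mw(i)\delta\le\frac12$. Then $p_i(t,u,\gamma)\ge\frac12$ for $u\in[t,t+\delta]$. For a plan $\gamma$, put
$$\Theta_r(\gamma)=\frac1r\int_t^{t+\delta}p_i(t,u,\gamma)\,\Delta(u,i,\gamma_u)\,du,$$
$$\mathcal F_r(\gamma)=\int_t^{t+\delta}\Big[Q_{\gamma_u}W_r(t,i)+\frac1r\int_u^{(u+r)\wedge(t+\delta)}K_{v,i}(\gamma_u,\gamma_v)\,dv\Big]du.$$
We claim that
$$W_r(t,i)-W_r(t+\delta,i)=\inf_\gamma\{\Theta_r(\gamma)+\mathcal F_r(\gamma)\}+O(\delta^2+r),\tag{5.3}$$
where the implied constant depends only on $M$, $T$ and $w(i)$.

Divide (4.1), with $y=z_r$ and $t'=t+\delta$, by $r$. Note that
$$\sum_{j\ne i}q_{ij}(\gamma_u)R_j(u,\gamma)=\int_u^{(u+r)\wedge T}K_{v,i}(\gamma_u,\gamma_v)\,dv.$$
Cutting this integral off at $t+\delta$ changes the total by $O(r)$. After the cut, the part of the plan on $[t+\delta,T]$ enters only through $G_i(t+\delta,\gamma)/r$. Minimizing over that part replaces this term by $W_r(t+\delta,i)$.

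Next, in every integral term except $\Theta_r$, replace $p_i(t,u,\gamma)$ by $1$ and $W_r(u,j)$ by $W_r(t,j)$. By (4.4) and Lemma 2.3(a), the error is $O(\delta^2)$. Finally,
$$p_i(t,t+\delta,\gamma)W_r(t+\delta,i)=W_r(t+\delta,i)-W_r(t,i)\int_t^{t+\delta}q_i(\gamma_u)\,du+O(\delta^2).$$
All errors are uniform in $\gamma$, and (5.3) follows.

**Step 3: freezing the coefficients.** Let $d_u(a)=\rho(a,A^*(u,i))$. For fixed $a$, this is Borel in $u$ by the selection theorem. The maps
$$u\mapsto\Delta(u,i,\cdot),\qquad u\mapsto K_{u,i},\qquad u\mapsto d_u$$
are bounded and take values in separable Banach spaces of continuous functions. They are Borel, because their point evaluations are. By the Lebesgue differentiation theorem for Bochner integrals, almost every $t<T$ satisfies
$$\eta(\delta):=\frac1\delta\int_t^{t+\delta}\Big(\|\Delta(u,i,\cdot)-\Delta(t,i,\cdot)\|_\infty+\|K_{u,i}-K_{t,i}\|_\infty+\|d_u-d_t\|_\infty\Big)du\longrightarrow0$$
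as $\delta\downarrow0$. Fix such a $t$ at which $W(\cdot,i)$ is differentiable, and write $H=H(t,i,W(t,\cdot))$ and $e_L=e_L(t,i,W(t,\cdot))$.

Let $\mathcal E_r$ be the functional obtained from $\mathcal F_r$ by replacing $W_r$ by $W$ and $K_{v,i}$ by $K_{t,i}$. By Lemma 2.3(a), $Q_aW_r(t,i)\to Q_aW(t,i)$ uniformly in $a$. With Fubini's theorem, this gives
$$\sup_\gamma|\mathcal F_r(\gamma)-\mathcal E_r(\gamma)|\le\delta\eta(\delta)+o(1)\qquad(r\downarrow0).\tag{5.4}$$
Rescaling time by $r$ gives
$$\inf\{\mathcal E_r(\gamma):\gamma\text{ takes values in }A^*(t,i)\}=r\,e_{\delta/r}\longrightarrow\delta H\qquad(r\downarrow0).\tag{5.5}$$

Fix $\varepsilon>0$. The functions $a\mapsto Q_aW(t,i)$ and $K_{t,i}$ are bounded and uniformly continuous. Hence there is $N_1>0$, independent of $r$ and $\delta$, such that for all plans $\gamma,\gamma'$,
$$|\mathcal E_r(\gamma)-\mathcal E_r(\gamma')|\le\varepsilon\delta+N_1\int_t^{t+\delta}\rho(\gamma_u,\gamma'_u)\,du.\tag{5.6}$$
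On the compact set $\{a:N_1d_t(a)\ge\varepsilon\}$, the function $\Delta(t,i,\cdot)$ is bounded away from zero. So there is $N_2>0$ with
$$N_1d_t(a)\le\varepsilon+N_2\,\Delta(t,i,a)\qquad\text{for all }a\in A.\tag{5.7}$$

**Step 4: the two inequalities.** Let $\gamma$ be any plan, and let $\gamma'_u$ be a Borel choice of a point of $A^*(t,i)$ nearest to $\gamma_u$. By (5.5)–(5.7),
$$\mathcal E_r(\gamma)\ge r\,e_{\delta/r}-2\varepsilon\delta-N_2\delta\eta(\delta)-N_2\int_t^{t+\delta}\Delta(u,i,\gamma_u)\,du.$$
When $2rN_2\le1$, the last term is absorbed by $\Theta_r(\gamma)$. Letting $r\downarrow0$ in (5.3) and using (5.4), we get
$$W(t,i)-W(t+\delta,i)\ge\delta H-2\varepsilon\delta-(N_2+1)\delta\eta(\delta)-O(\delta^2).$$

Conversely, let $\gamma'$ take values in $A^*(t,i)$, and let $\gamma_u$ be a Borel choice of a point of $A^*(u,i)$ nearest to $\gamma'_u$. Then $\Theta_r(\gamma)=0$. Since $d_t(\gamma'_u)=0$, we have
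$$\rho(\gamma_u,\gamma'_u)=d_u(\gamma'_u)\le\|d_u-d_t\|_\infty.$$
Use (5.3), (5.4) and (5.6), take the infimum over $\gamma'$, and let $r\downarrow0$. By (5.5),
$$W(t,i)-W(t+\delta,i)\le\delta H+\varepsilon\delta+(N_1+1)\delta\eta(\delta)+O(\delta^2).$$

Divide both inequalities by $\delta$, let $\delta\downarrow0$, and then let $\varepsilon\downarrow0$. This gives $-\partial_tW(t,i)=H$. ∎

When optimal actions are unique, $W$ has a simple meaning: at each jump one pays the discrepancy of the old action in the new state.

**Corollary 5.2.** Under the assumptions of Theorem 5.1, suppose that $A^*(t,i)=\{a^*(t,i)\}$ for every $i$ and almost every $t$. Then
$$W(s,i)=\mathbb E^*\sum_{n\ge1}\Delta\big(\tau_n,\xi_n,a^*(\tau_n,\xi_{n-1})\big),$$
where $\mathbb E^*$ refers to the undelayed Markov control $a^*$ started from $(s,i)$.

*Proof.* For almost every $t$, writing $a=a^*(t,i)$, we have $H(t,i,y)=Q_ay(i)+K_{t,i}(a,a)$. Lemma 2.3(c) gives $W(s,i)=\mathbb E^*\int_s^TK_{t,\Lambda_t}(\mu_t,\mu_t)\,dt$. By (2.1), this equals the stated sum. ∎

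## Appendix

The first example shows that the exponent in Theorem 4.2 is sharp. It also shows that the exact optimality in [15, Theorem 4.7] fails once the current state is withheld.

**Example A.1.** Let $T=3$ and
$$S=\{o,*\}\cup\big(\{1,2,3,4\}\times\{+,-\}\big),\qquad U=\{+,-\}\times\{0,1\},\qquad A=\mathcal P(U).$$
Under the action $(\zeta,\theta)\in U$, the only possible transitions are:

- $o\to(1,\pm)$, each at rate $\frac12$;
- $(1,\pm)\to(2,\pm)\to(3,\pm)\to *$, each at rate $1$;
- $*\to(4,\zeta)$, at rate $\theta$.

The running cost is $1$ in state $(3,\pm)$ if $(\zeta,\theta)\ne(\pm,1)$, and $1$ in state $(4,\pm)$ if $\zeta\ne\pm$. It is $0$ in all other cases, and $g=0$. Rates and costs are extended affinely to $A$, so (H1)–(H5) hold with $w\equiv1$. With $c_0=e^{-3}/96$, we claim that
$$V^{\{r,2r\}}(0,o)\le r^3,\qquad V^{\{r\}}(0,o)\ge\frac{c_0}4r^2\qquad\text{for }0<r\le\tfrac12.\tag{A.1}$$

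*Proof of the upper bound.* Set $\Lambda_u=o$ for $u<0$, and use the following rule:

- if $\Lambda_{t-r}=(k,\zeta)$ with $k\le3$, play $(\zeta,1)$;
- if $\Lambda_{t-r}=(4,\zeta)$, play $(\zeta,0)$;
- if $\Lambda_{t-r}=*$ and $\Lambda_{t-2r}=(k,\zeta)$ for some $k$, play $(\zeta,0)$;
- otherwise play $(+,0)$.

Let $\zeta$ be the sign chosen at the first jump, and suppose that $\tau_3-\tau_1>r$. While the process is in $(3,\zeta)$, the rule plays $(\zeta,1)$, at no cost. A jump out of $*$ can only lead to $(4,\zeta)$, and can only occur at a time $\tau_5<\tau_4+r$.

For $t\ge\tau_5$, either $\Lambda_{t-r}$ carries the sign $\zeta$, or $\Lambda_{t-r}=*$. In the second case $t-2r\in[\tau_4-r,\tau_4)$, so $\Lambda_{t-2r}$ carries the sign $\zeta$. Thus the total cost is zero.

Cost is therefore incurred only if the third jump occurs and $\tau_3-\tau_1\le r$. This event has probability at most $r^2/2$. On it the cost is at most $2r$, because each of the two costly states becomes free after time $r$. The expected cost is at most $r^3$.

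*Proof of the lower bound.* Let $h$ be any delayed Markov rule, and put
$$\alpha_\pm(t)=h(t,(3,\pm))\big(\{(\pm,1)\}\big),\qquad b_\pm(t)=h(t,*)\big(\{\zeta\ne\pm\}\big),\qquad\chi=2-\alpha_+-\alpha_-.$$
The first four jumps are uncontrolled. For $t\in[1,3]$ and each sign, the probability of being in $(3,\pm)$ throughout $[t-r,t]$ is $e^{-t}(t-r)^3/12\ge c_0$. So the expected cost in the states $(3,\pm)$ is at least $c_0X$, where $X=\int_1^3\chi(t)\,dt$.

Likewise, for $\tau\in[1,2]$, leaving $(3,\pm)$ at time $\tau$ after a stay longer than $r$ has density at least $c_0$. Given this, a jump to $(4,\pm)$ at time $u\in(\tau,\tau+r)$ has density at least $e^{-r}\alpha_\pm(u)$. At times $v\in(\tau+r,u+r)$ the controller then observes $*$ and pays at rate $b_\pm(v)$.

Since $b_++b_-=1$, we have $\sum_\pm\alpha_\pm(u)b_\pm(v)\ge1-\chi(u)$. The expected cost in the states $(4,\pm)$ is therefore at least
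$$c_0e^{-r}\int_1^2\!\!\int_\tau^{\tau+r}(u-\tau)\big(1-\chi(u)\big)\,du\,d\tau\ge c_0e^{-r}\,\frac{r^2}2\,(1-X).$$
Adding $c_0X$ gives at least $c_0e^{-r}r^2/2\ge c_0r^2/4$. This proves (A.1). ∎

The second example shows that the minimization defining $H$ cannot be restricted to constant actions, even when rates and costs are affine on a convex action space.

**Example A.2.** Let $S=\{0,1,2,3\}$, let $A$ be the closed unit disc in $\mathbb R^2$, and let $n_1,n_2,n_3$ be unit vectors with sum zero. The states $1,2,3$ are absorbing, $g=0$, and
$$q_{0j}(a)=\tfrac13\big(1+\langle a,n_j\rangle\big),\qquad f(t,0,a)=0,\qquad f(t,j,a)=1+\langle a,n_j\rangle\quad(j=1,2,3).$$
Then $V=0$, $\Delta=f$, $q_0\equiv1$ and $A^*(t,0)=A$. Since $\sum_j\langle a,n_j\rangle\langle b,n_j\rangle=\frac32\langle a,b\rangle$, we have
$$K_{t,0}(a,b)=1+\tfrac12\langle a,b\rangle.$$

Let $\kappa=\min_{\omega>0}\frac{\sin\omega}\omega\approx-0.217$, attained at $\omega_0$. Extend a Borel map $\beta:[0,L]\to A$ by zero, and let $\hat\beta$ be its Fourier transform. Plancherel's theorem gives
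$$\int_0^L\!\!\int_u^{(u+1)\wedge L}\langle\beta_u,\beta_v\rangle\,dv\,du=\frac1{2\pi}\int_{\mathbb R}\frac{\sin\omega}\omega\,|\hat\beta(\omega)|^2\,d\omega\ge\kappa L.$$
The rotating action $\beta_u=(\cos\omega_0u,\sin\omega_0u)$ gives $\kappa L+O(1)$, whereas every constant action gives a nonnegative value.

Clearly $W(\cdot,j)=0$ for $j\ne0$. So at state $0$, equation (5.2) reads $-\partial_tW=-W+1+\kappa/2$. By Theorem 5.1,
$$V^r(0,0)=r\Big(1+\frac\kappa2\Big)\big(1-e^{-T}\big)+o(r).$$

Now let $h$ be any Borel rule that does not depend on $r$, and let $J_r(h)$ be its cost from $(0,0)$ when it is used with delay $r$. Counting only the cost incurred within time $r$ after the jump, we get
$$\frac{J_r(h)}r\ge\int_0^Te^{-u}\,\frac1r\int_u^{(u+r)\wedge T}\Big(1+\tfrac12\langle h(u,0),h(v,0)\rangle\Big)dv\,du.$$
By Lebesgue's differentiation theorem and dominated convergence, the right side tends to
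$$\int_0^Te^{-u}\Big(1+\tfrac12|h(u,0)|^2\Big)du\ge1-e^{-T}.$$
Hence
$$\liminf_{r\downarrow0}\frac{J_r(h)-V^r(0,0)}r\ge\frac{|\kappa|}2\big(1-e^{-T}\big)>0,$$
while the rule $h_r$ of Theorem 4.2 loses only $O(r^2)$.

## References

[1] E. Altman, P. Nain, Closed-loop control with delayed information, *ACM SIGMETRICS Perform. Eval. Rev.* 20 (1992), 193–204.

[2] E. J. Balder, A general approach to lower semicontinuity and lower closure in optimal control theory, *SIAM J. Control Optim.* 22 (1984), 570–598.

[3] L. Ballotta, J. Arbelaiz, V. Gupta, L. Schenato, M. R. Jovanović, The role of communication delays in the optimal control of spatially invariant systems, arXiv:2509.09269.

[4] D. M. Brooks, C. T. Leondes, Markov decision processes with state-information lag, *Oper. Res.* 20 (1972), 904–907.

[5] L. D. Brown, R. Purves, Measurable selections of extrema, *Ann. Statist.* 1 (1973), 902–912.

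[6] B. Bruder, H. Pham, Impulse control problem on finite horizon with execution delay, *Stochastic Process. Appl.* 119 (2009), 1436–1469.

[7] G. Dal Maso, L. Modica, Nonlinear stochastic homogenization and ergodic theory, *J. Reine Angew. Math.* 368 (1986), 28–42.

[8] C. Derman, R. E. Strauch, A note on memoryless rules for controlling sequential control processes, *Ann. Math. Statist.* 37 (1966), 276–278.

[9] E. Derman, G. Dalal, S. Mannor, Acting in delayed environments with non-stationary Markov policies, ICLR 2021, arXiv:2101.11992.

[10] E. A. Feinberg, M. Mandava, A. N. Shiryaev, Sufficiency of Markov policies for continuous-time jump Markov decision processes, *Math. Oper. Res.* 47 (2022), 1266–1286.

[11] X. Guo, O. Hernández-Lerma, *Continuous-Time Markov Decision Processes: Theory and Applications*, Springer, 2009.

[12] X. Guo, X. Huang, Y. Huang, Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates, *Adv. Appl. Probab.* 47 (2015), 1064–1087.

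[13] U. G. Haussmann, W. Suo, Singular optimal stochastic controls I: existence, *SIAM J. Control Optim.* 33 (1995), 916–936.

[14] K. V. Katsikopoulos, S. E. Engelbrecht, Markov decision processes with delays and asynchronous cost collection, *IEEE Trans. Automat. Control* 48 (2003), 568–574.

[15] Z.-W. Liao, J. Shao, Viscosity solutions approach to finite-horizon continuous-time Markov decision process, arXiv:2003.13982.

[16] P. Mandl, Estimation and control in Markov chains, *Adv. Appl. Probab.* 6 (1974), 40–60.

[17] P. R. Milgrom, R. J. Weber, Distributional strategies for games with incomplete information, *Math. Oper. Res.* 10 (1985), 619–632.

[18] B. L. Miller, Finite state continuous time Markov decision processes with a finite planning horizon, *SIAM J. Control* 6 (1968), 266–280.

[19] Y. F. Saporito, J. Zhang, Stochastic control with delayed information and related nonlinear master equation, *SIAM J. Control Optim.* 57 (2019), 693–717.

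[20] A. A. Yushkevich, On reducing a jump controllable Markov model to a model with discrete time, *Theory Probab. Appl.* 25 (1980), 58–69.
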